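\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\Real{{\mathbb R}}
\def\C{{\mathcal C}}
\def\D{{\mathbf D}}
\def\x{{\mathbf x}}
\def\dd{{\mathbf d}}
\def\al{{\boldsymbol\alpha}}
\def\eps{\varepsilon}

\title{The Price of Small Memory in Online Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online dictionary learning replaces the training set by a small summary. We determine how many extra samples this costs in the worst case. The task is to find, from i.i.d.\ signals in the unit ball, a dictionary that is $\eps$-stationary for the expected $\ell_1$ sparse coding cost and at most $\eps$ worse than the initial one. For a smooth coding loss, a batch method needs about $\eps^{-2}$ signals. We prove that every one-pass algorithm with $S$ bits of memory needs $\eps^{\delta}\max(\eps^{-2},\eps^{-3}/\sqrt S)$ signals. Here $\delta>0$ and the number of atoms are arbitrary, $\eps$ is small, and the signal dimension is fixed and larger than a constant depending on $\delta$. When the loss is smooth (a ridge term on the codes, or a single atom), an algorithm attains this curve up to logarithmic factors for every memory size above $C\log(1/\eps)$. We also show that cycling over the data does not close the gap. With any number of epochs in a fixed order, at least $\eps^{-9/4+\delta}S^{-1/8}$ signals must be read.
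\end{abstract}

\section{Introduction}
A dictionary for sparse coding is usually fitted to far more signals than one would like to keep. The online algorithm of Mairal, Bach, Ponce and Sapiro (2010) keeps none of them. Each signal is coded, added to two small matrices of statistics, and discarded. Its authors proved, under regularity assumptions, that the iterates approach the stationary points of the expected cost. Following Bottou and Bousquet (2008), they argued that such a method suits large data sets better than batch optimization does. Later work generalized the algorithm (Mairal, 2013) and obtained convergence rates for it and for stochastic gradient methods (Lyu, 2022; Alacaoglu and Lyu, 2023). These are guarantees for particular methods. They leave open the question behind the design: how much accuracy is lost by summarizing the data, \emph{whatever summary is chosen}?

We answer this question for stationarity of the expected cost, which is the goal those authors set. For a smooth coding loss in a large fixed dimension, the best worst-case accuracy after one pass over $T$ signals with $S\le T$ bits is
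\begin{equation}\label{eq:law}
\eps\approx T^{-1/3}S^{-1/6}.
\end{equation}
A fixed number of statistics stored with logarithmic precision thus gives at best $T^{-1/3}$. The batch rate $T^{-1/2}$ requires essentially enough memory to hold the training set.

Two lines of work come closest. The first concerns oracle complexity. Arjevani et al.\ (2023) prove that $\eps^{-3}$ stochastic gradient queries are needed to reach stationarity, matching the method of Fang et al.\ (2018). Their functions are designed for the purpose, and the dimension grows with $1/\eps$. Such bounds do not apply to an algorithm that sees a signal, and therefore knows its loss at every dictionary.

The second line concerns learning a planted parameter with little memory (Shamir, 2014; Raz, 2017; Dagan and Shamir, 2018; Sharan et al., 2019; see also arXiv:2612.42591). Garg et al.\ (2021) conjectured that learning a parity of bias $\eta$ needs memory proportional to $\eta^{-2}$, and a recent preprint proves this (arXiv:2612.49123). The same inverse square drives Eq.~(\ref{eq:law}). However, we need it for many hidden signals of different strengths, discovered one after another, and we give a separate proof in that setting.

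Section~\ref{sec:problem} states the results and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:info} bounds what a small memory can retain. Section~\ref{sec:hard} constructs the hard distributions and completes the proofs.

\subsection{Contributions}
\begin{itemize}
\item We obtain the whole one-pass tradeoff between samples and memory, up to an arbitrarily small loss in the exponent (Theorem~\ref{th:one}). The lower bound is for the usual sparse coding loss on its compact constraint set. Only the data distribution and the initial dictionary are adversarial.
\item We prove a lower bound for any number of epochs (Theorem~\ref{th:epochs}). It covers online methods that cycle over the training set, and also batch methods that carry only a dictionary and a few statistics from one signal to the next.
\item We show that every small enough smooth function on a spherical cap is, up to an additive constant, the expected cost of a one-atom problem. Bumps that are far apart correspond to orthogonal perturbations of the data (Lemma~\ref{lem:wave}).
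\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $a_+=\max(a,0)$. Positive constants $c,C,C_j$ may depend on the parameters $m,k,\lambda,\kappa,\delta$ introduced below. They never depend on $\eps$ or on the algorithm. All statements are for sufficiently small $\eps$, and $o(1)$ refers to $\eps\to0$. An \emph{$r$-bump of height $H$} is a smooth function supported in a ball of radius $Cr$, whose derivatives of each order $j\ge0$ are bounded by $C_jHr^{-j}$.

\section{Problem Statement}\label{sec:problem}
Fix $\lambda\in(0,1)$ and $\kappa\ge0$. Let $\C$ be the set of $m\times k$ matrices whose columns, the atoms, have norm at most one. For a distribution $p$ on the unit ball of $\Real^m$, define
\[
\ell(\x,\D)=\min_{\al\in\Real^k}\ \tfrac12\|\x-\D\al\|^2+\lambda\|\al\|_1+\tfrac\kappa2\|\al\|^2,
\qquad f(\D)=\E_{\x\sim p}\,\ell(\x,\D).
\]
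The case $\kappa=0$ is the formulation of Mairal et al.\ (2010). They suggest $\kappa>0$ as a way to make the codes unique.

Given an initial dictionary $\D_0\in\C$, we call $\D\in\C$ an \emph{$\eps$-solution} if $f$ is differentiable at $\D$ and
\begin{equation}\label{eq:solution}
\big\|\D-\Pi_\C[\D-\nabla f(\D)]\big\|\le\eps,\qquad f(\D)\le f(\D_0)+\eps,
\end{equation}
where $\Pi_\C$ is the projection onto $\C$. Some condition on the value is needed, since the zero dictionary is always stationary. In our hard instances, $f$ is smooth near every dictionary that satisfies the second inequality. Allowing generalized gradients would therefore not affect the lower bounds.

An \emph{algorithm with $T$ samples, $P$ epochs and $S$ bits} reads i.i.d.\ signals $\x_1,\dots,\x_T$ in this order, $P$ times. Between two reads it keeps one of at most $2^S$ states. The next state is an arbitrary measurable function of the current state, the signal, the time, $\D_0$ and a random seed. The output is a function of the last state, $\D_0$ and the seed. Computation is not restricted. The algorithm is \emph{$\eps$-accurate} if, for every $p$ and $\D_0$, it returns an $\eps$-solution with probability at least $1/2$.

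\begin{theorem}\label{th:one}{\bf [The one-pass tradeoff].}
Fix $k\ge1$, $\lambda\in(0,1)$ and $\kappa\ge0$.
\begin{enumerate}
\item For every $\delta\in(0,1)$ there is $m_0=O(\delta^{-2})$ with the following property. For each fixed $m\ge m_0$, all small $\eps$ and all $S\ge1$, every $\eps$-accurate algorithm with one epoch satisfies
\[
T\ \ge\ \eps^{\delta}\max\big(\eps^{-2},\ \eps^{-3}/\sqrt S\big).
\]
\item Suppose that $\kappa>0$ or $k=1$. For every $m$ and every $S\ge C\log(1/\eps)$, there is an $\eps$-accurate algorithm with one epoch and
\[
T\ \le\ C\log^2(1/\eps)\,\max\big(\eps^{-2},\ \eps^{-3}/\sqrt S\big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:epochs}{\bf [Any number of epochs].}
In the setting of the first part of Theorem~\ref{th:one}, every $\eps$-accurate algorithm with $P\ge1$ epochs satisfies
\[
T\ge\eps^{-2+\delta}\qquad\text{and}\qquad PT\ge\eps^{-9/4+\delta}S^{-1/8}.
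\]
\end{theorem}

Thus, if the memory is polynomially smaller than $\eps^{-2}$ and the dimension is large enough, the number of reads is polynomially larger than $\eps^{-2}$. This holds for every size of the training set.

\section{A Matching One-Pass Algorithm}\label{sec:algo}
In this section $\kappa>0$ or $k=1$. The gradient $\nabla_\D\ell=-(\x-\D\al)\al^T$ is then bounded and Lipschitz in $\D$, uniformly in $\x$. For $\kappa>0$, this follows from strong convexity in $\al$ and the bound $\|\al\|_1\le1/(2\lambda)$. For $k=1$, it follows from Eq.~(\ref{eq:gain}) below. The loss is also Lipschitz in $\x$.

\subsection{Algorithm Outline}
The memory is spent on finding a good starting point, which shortens the local search that follows. The search uses the gradient estimator of Fang et al.\ (2018). Let $l=\log(1/\eps)$.
\begin{enumerate}
\item Store $T_1=\min(\lfloor S/(Cl)\rfloor,\lceil\eps^{-2}\rceil)$ signals to precision $\eps$. Minimize their empirical cost over an $\eps$-net of $\C$, and call the result $\D_1$.
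\item Estimate $f(\D_0)$ and $f(\D_1)$ from $Cl\eps^{-2}$ new signals. Let $\D$ be the one with the smaller estimate.
\item Keep an estimate $\mathbf G$ of $\nabla f(\D)$, and let $\mathbf H=\Pi_\C[\D-\mathbf G]-\D$. If $\|\mathbf H\|\le\eps/2$, return $\D$. Otherwise replace $\D$ by $\D+c\eps\mathbf H/\|\mathbf H\|$ and repeat.
\end{enumerate}
The estimate $\mathbf G$ is computed from $Cl\eps^{-2}$ new signals at the start and after every $\lceil1/\eps\rceil$ steps. After any other step, we add to it the average of $\nabla\ell(\x,\D_{\rm new})-\nabla\ell(\x,\D_{\rm old})$ over $Cl\eps^{-1}$ new signals. Step~1 is an exhaustive search, and we make no claim about its practical speed.

\subsection{Analysis}
\begin{proof}[Proof of the second part of Theorem~\ref{th:one}]
Apply Hoeffding's inequality and a union bound over the net. With probability $1-o(1)$, we have $f(\D_1)-\min_\C f\le\Delta:=C\sqrt{l/T_1}$, and Step~2 ends with
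\[
f(\D)\le\min(f(\D_0),f(\D_1))+\eps/2.
\]
Between two recomputations, each entry of $\mathbf G-\nabla f(\D)$ is a sum of martingale differences. Their squared bounds add up to an arbitrarily small multiple of $\eps^2/l$, if the constants in the sample sizes are large. By Azuma's inequality, with probability $1-o(1)$ we have $\|\mathbf G-\nabla f(\D)\|\le\eps/4$ during the first $\eps^{-3}$ steps.

The projection gives $\langle\mathbf G,\mathbf H\rangle\le-\|\mathbf H\|^2$. For small $c$, each step therefore stays in $\C$ and lowers $f$ by at least $c\eps^2/4-Cc^2\eps^2\ge c\eps^2/8$. The search stops within $C\Delta\eps^{-2}$ steps, and we abort it if it does not. Since projections are nonexpansive, the output satisfies Eq.~(\ref{eq:solution}) with $3\eps/4$ in place of $\eps$.

The number of signals used is $O(l\eps^{-2}+l\Delta\eps^{-3})$, as claimed. Steps 2 and 3 keep $O(mk)$ numbers. Rounding these toward zero to precision $\eps^{10}$ takes $O(l)$ bits and is absorbed by the margins above.
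\end{proof}

\section{Memory Analysis}\label{sec:info}
This section does not involve dictionaries. We consider a distribution made of many weak perturbations, listed in an order of discovery. We show that an algorithm with little memory cannot get ahead of that order. Throughout, $N=\eps^{-4}$, $PT\le N$ and $S\ge\log N$. The random seed is fixed.

\subsection{Assumptions}
Let $p_0$ be a fixed distribution. A hidden random variable $\theta$ determines $\D_0$ and a finite family of functions $\psi_\pi=\psi_{\pi,\theta}$. Fix sets of labels $\emptyset=\mathcal P_0\subset\mathcal P_1\subset\dots\subset\mathcal P_R$, and put
\[
\Psi_b=\sum_{\pi\in\mathcal P_b}\psi_\pi,\qquad p_b=(1+\Psi_b)\,p_0,\qquad p=\Big(1+\sum_\pi\psi_\pi\Big)p_0 .
\]
{\bf (A) The perturbations are small.} Each $\psi_\pi$ has mean zero under $p_0$. There are deterministic bounds $|\psi_\pi|\le\eta_\pi$ with $\sum_\pi\eta_\pi\le\eta\le1/4$.

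\smallskip\noindent
{\bf (B) The unknown part of each stage is very weak.} There is $\eta_*\le\eta$ such that, for each $b\ge1$, some function $\theta_b$ of $\theta$ determines $\D_0$, $\Psi_1,\dots,\Psi_{b-1}$, and a mean-zero function $\Psi_b^-$ with $|\Psi_b^-|\le1/4$ and $|\Psi_b-\Psi_b^-|\le\eta_*$.

\smallskip\noindent
{\bf (C) Later perturbations cannot be guessed.} For $b\ge1$, $\pi\notin\mathcal P_b$ and every fixed value $\theta'$,
\[
\PP\big(\langle\psi_{\pi,\theta},\psi_{\pi,\theta'}\rangle_{L^2(p_0)}\ne0\ \big|\ \theta_b\big)\le N^{-300}.
\]

Let $T_0=\lfloor\eta_*^{-2}\rfloor$. In the true experiment $\PP$, the signals are i.i.d.\ with law $p$ given $\theta$. In a \emph{reference experiment of level $b$}, they are independent given $\theta$, with laws $p_{b_t}$. The indices $b_t\le b$ are deterministic, and at most $T_0$ of them equal $b$.

\subsection{Main Results}
The basic tool is the following inequality, proved in Appendix~\ref{app:select}. A sum of $T$ terms, when seen through $S$ bits, behaves like a random sum of $S$ terms.

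\begin{lemma}\label{lem:select}{\bf [A long sum seen through $S$ bits].}
Let $\x_1,\dots,\x_T$ be i.i.d.\ and independent of $\theta$, with $T\le N$. Suppose that $|\psi_\theta|\le1$ and that, for every bounded function $g$,
\begin{equation}\label{eq:spread}
\E_\x\big(\E_\theta[g(\theta)\psi_\theta(\x)]\big)^2\le N^{-100}\|g\|_\infty^2 .
\end{equation}
Let $Y_t\in[-1,1]$ be a function of $(\theta,\x_1,\dots,\x_{t-1})$. Let $V$ be a function of the signals with at most $2^S$ values. Then $X=\E[\sum_tY_t\psi_\theta(\x_t)\mid V,\theta]$ satisfies $\PP(|X|>140\sqrt S)\le N^{-11}$.
\end{lemma}

We first extend it to reference experiments, in which the signals do depend on $\theta$.

\begin{lemma}\label{lem:ref}{\bf [One undiscovered perturbation].}
Assume {\bf (A)}--{\bf (C)}. Consider a reference experiment of level $b$ and a label $\pi\notin\mathcal P_b$. Let $Y_t$ be as above, and let $V$ be a function of $\D_0$ and the signals with at most $2^S$ values. Then
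\[
X=\E\Big[\sum_tY_t\frac{\psi_\pi(\x_t)}{1+\Psi_{b_t}(\x_t)}\ \Big|\ V,\theta\Big]
\quad\text{satisfies}\quad
\E\big(|X|-280\,\eta_\pi\sqrt S\big)_+\le\eta_\pi N^{-9}.
\]
\end{lemma}
\begin{proof}
Generate $\x_t$ with a fair coin $I_t$: draw it from $p_0$ if $I_t=1$, and from $(1+2\Psi_{b_t})p_0$ if $I_t=0$. Given $\theta$ and the signals, $I_t$ has mean $1/(2+2\Psi_{b_t}(\x_t))$. Hence
\[
X=2\,\E\Big[\sum_tY_tI_t\psi_\pi(\x_t)\ \Big|\ V,\theta\Big].
\]
Let $\mathcal G$ be generated by $\theta_b$, the coins and the signals with $I_t=0$. Given $\mathcal G$, the other signals are i.i.d.\ with law $p_0$ and independent of $\theta$.

Draw $\theta'$ independently from the law of $\theta$ given $\mathcal G$. Let $q$ be the probability, given $\mathcal G$, that $\psi_{\pi,\theta}$ and $\psi_{\pi,\theta'}$ are not orthogonal. To bound $\E q$, replace $\Psi_b$ by $\Psi_b^-$ in the law of the signals with $I_t=0$, and keep the rule that draws $\theta'$. Now $\theta'$ is independent of $\theta$ given $\theta_b$, so {\bf (C)} applies. The likelihood ratio of the original law to the modified one has second moment at most $(1+16\eta_*^2)^{T_0}\le e^{16}$. The Cauchy--Schwarz inequality gives $\E q\le e^8N^{-150}$.

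When $q\le N^{-100}$, expanding the square shows that $\psi_\pi/\eta_\pi$ satisfies Eq.~(\ref{eq:spread}) given $\mathcal G$. Define $X'$ like $X$ in the last display, but conditioning also on $\mathcal G$. Lemma~\ref{lem:select} shows that $|X'|>280\eta_\pi\sqrt S$ with probability at most $2N^{-11}$. Since $|X'|\le2N\eta_\pi$ and $X=\E[X'\mid V,\theta]$, Jensen's inequality concludes the proof.
\end{proof}

We can now remove all undiscovered perturbations at once. The essential point is that the condition on $\eta$ below does not involve the length of the stream. Truncating likelihoods that become too large is an idea from Raz (2017).

\begin{proposition}\label{prop:one}{\bf [One epoch].}
Assume {\bf (A)}--{\bf (C)}, $P=1$, $T\le RT_0$ and $560\,\eta\sqrt S\le1$. There is a reference experiment $\Q$ of level at most $R$ such that every event $\mathcal A$ determined by $\theta$ and the output satisfies
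\begin{equation}\label{eq:compare}
\PP(\mathcal A)\le3\,\Q(\mathcal A)+N^{-6}.
\end{equation}
\end{proposition}
\begin{proof}
Take $b_t=\lceil t/T_0\rceil$. All expectations are under $\Q$. The likelihood ratio of the $t$-th signal is $1+\Delta_t$, where
\begin{equation}\label{eq:delta}
\Delta_t=\sum_{\pi\notin\mathcal P_{b_t}}\frac{\psi_\pi(\x_t)}{1+\Psi_{b_t}(\x_t)} .
\end{equation}
Let $V_t$ be the state after $t$ reads. Put $\varphi_0=1$ and
\[
\varphi_t^+=\E[\varphi_{t-1}(1+\Delta_t)\mid V_t,\theta],\qquad\varphi_t=\min(\varphi_t^+,2).
\]
By induction, $\varphi_t$ is at most the density of $(V_t,\theta)$ under $\PP$ relative to $\Q$. Given $\theta$ and a state, the earlier signals are independent of the later states. A second induction therefore gives
\[
\varphi_t^+\le1+X_t,\qquad X_t=\E\Big[\sum_{s\le t}\varphi_{s-1}\Delta_s\ \Big|\ V_t,\theta\Big].
\]
Split $X_t$ according to the label $\pi$. Let $t_\pi\le t$ be the last time at which $\pi$ appears in Eq.~(\ref{eq:delta}). By the same independence, we may condition the term of $\pi$ first on $(V_{t_\pi},\theta)$ and then on $(V_t,\theta)$. Lemma~\ref{lem:ref} applies to the first $t_\pi$ signals, with $Y_s=\varphi_{s-1}/2$. Using Jensen's inequality and summing over $\pi$, we obtain
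\[
\E(\varphi_t^+-\varphi_t)\le\E(X_t-1)_+\le\E(X_t-560\,\eta\sqrt S)_+\le N^{-9}.
\]
Since $\E\varphi_t^+=\E\varphi_{t-1}$, it follows that $\E\varphi_T\ge1-N^{-8}$. Hence $\PP(\mathcal A)\le2\Q(\mathcal A)+N^{-8}$.
\end{proof}

With several epochs, a signal is no longer independent of the state that meets it. We use instead the product structure of transcripts, which is standard in communication complexity (Kushilevitz and Nisan, 1997).

\begin{proposition}\label{prop:epochs}{\bf [Several epochs].}
Assume {\bf (A)}--{\bf (C)}. Let $l=\lfloor(\eta\log N)^{-2}\rfloor\ge1$ and $J=\lceil T/l\rceil$. If $2PT/T_0+1\le R$ and $1600\,J\eta\sqrt{PS}\le1$, then the conclusion of Proposition~\ref{prop:one} holds.
\end{proposition}
\begin{proof}
Cut the training set into $J$ consecutive blocks of at most $l\le T_0/2$ signals. Group the successive visits to blocks greedily into stages of at most $T_0$ reads. There are at most $R$ stages. Let $\Pi_i$ be the list of states at the ends of the first $i$ visits. Let $\Q_i$ be the reference experiment in which the signals of each block have law $p_b$, where $b$ is the stage of its last visit among the first $i$. We take $b=0$ for a block that has not been visited.

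Given $\theta$, a value of $\Pi_i$ occurs exactly when each block lies in a certain set. This set is determined by the states in which the block was entered and left. Consider the block read at visit $i$, at stage $b$. Let $\rho_i$ be the ratio of the probabilities of its set under $p$ and under $p_b$. The density of $(\Pi_i,\theta)$ under $\PP$ relative to $\Q_i$ is then the product of the most recent ratios of the visited blocks.

Say that visit $i$ \emph{fails} if $\rho_i>1+1/J$. If no earlier visit has failed, the density is at most $e\rho_i$. Thus
\begin{equation}\label{eq:fail}
\PP(\text{the first failure is at visit }i)\le e\,\E_{\Q_i}\big[\rho_i\mathbf 1_{\rho_i>1+1/J}\big].
\end{equation}

Let $V$ list the entry and exit states of the current block so far. It has at most $2^{2PS}$ values. Given $\theta$, fixing $V$ imposes one condition on this block and a separate condition on the rest of the data. Hence $\rho_i=\E_{\Q_i}[Z\mid V,\theta]$, where $Z$ is the product of the factors $1+\Delta_t$ over the block. Write $Z=1+\sum_tZ_{t-1}\Delta_t$, with $Z_t$ the partial products.

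The $\Delta_t$ are centered and bounded by $2\eta$. Hoeffding's lemma gives $\E Z_t^q\le\exp(2q^2l\eta^2)$. With $q=20\log N$, we get $\E[Z_t\mathbf 1_{Z_t>2}]\le CN^{-13}$. Apply Lemma~\ref{lem:ref} to each label outside $\mathcal P_b$, with $Y_t=Z_{t-1}\mathbf 1_{Z_{t-1}\le2}/2$ on the block and $Y_t=0$ elsewhere. This yields
\[
\E_{\Q_i}\big(\rho_i-1-\tfrac1{2J}\big)_+\le\E_{\Q_i}\big(\rho_i-1-560\,\eta\sqrt{2PS}\big)_+\le N^{-9}.
\]
On failure, $\rho_i\le4J(\rho_i-1-\frac1{2J})$. Summing Eq.~(\ref{eq:fail}) over at most $N$ visits bounds the probability of any failure by $4eN^{-7}$. If there is no failure, the final density is at most $e$. We take for $\Q$ the last of the $\Q_i$.
\end{proof}

\section{Hard Dictionary Learning Problems}\label{sec:hard}
It is convenient to maximize rather than minimize. As in oracle lower bounds for local search (Vavasis, 1993; Hub\'a\v cek and Yogev, 2017), we hide the solutions at the end of a long ascending ridge.

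A plain ridge of $L$ steps is not enough. A typical step stands at height of order $L$ above its surroundings, so the sum in {\bf (A)} would be of order $L^2$. We place the ridge on nested plateaus, which we call \emph{rooms}. Most steps then stand only slightly above the floor, and the sum is of order nearly $L$. This saving produces the exponent in Eq.~(\ref{eq:law}).

\subsection{A Ridge through Nested Rooms}
Let $K=\lceil120/\delta\rceil$, and define the scales
\[
h=\eps^{1/K^2},\qquad r_j=h^j,\qquad\varrho=r_K=\eps^{1/K},\qquad r=\varrho^5 .
\]
Fix an integer $B$ with $4\le B\le1/\varrho$, and let $L=B^K$. Constants will not depend on $B$. We use coordinates $y=(s,w)\in\Real^n$, where $s\in\Real$ and $w=(\xi,z)\in\Real^K\times\Real^{n'}$. Here $n'\in\{2400K^2,2400K^2+1\}$ is chosen so that $n$ is odd. Note that $h^{n'/2}\le N^{-300}$.

\paragraph{Centers.}
Take the complete $B$-ary tree of depth $K$, with leaves $1,\dots,L$ from left to right. Let $i_\nu$ be the first leaf under the node $\nu$. Each node other than the root receives an independent vector $u_\nu$, uniform in the ball of radius $1/4$ of $\Real^{n'}$. The variable $\theta$ is the family of these vectors, and $U_i=(u_\nu:i_\nu\le i)$.

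The root has center $0$. If $\nu$ has depth $j$ and is the $a$-th child of $\mu$, its center is
\[
c_\nu=(\xi_\nu,z_\nu)=c_\mu+r_{j-1}\Big(\frac a{4B}\,e_j,\ u_\nu\Big),
\]
where $e_j$ is the $j$-th basis vector of $\Real^K$. Let $\mathcal E$ be the event that both of the following hold.
\begin{itemize}
\item For each node of depth $j\ge1$, the point $z_\nu$ is at distance at least $r_{j-1}\sqrt h$ from the line through the $z$-centers of any two of its siblings.
\item For each leaf, $z_i$ is at distance at least $\varrho$ from the affine span of the $z$-centers of any three other leaves.
\end{itemize}
Each condition fails with probability at most $(C\sqrt h)^{n'-2}$, and there are $O(L^4)$ conditions. Hence $\PP(\mathcal E)=1-o(1)$. We work on $\mathcal E$. The balls of radius $21r_j$ around the centers of depth $j$ are then disjoint, and each lies within $r_{j-1}/2$ of the parent's center.

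\paragraph{Rooms.}
Fix two smooth, radial, nonincreasing functions $\beta$ and $\omega$ with values in $[0,1]$. The first equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$. The second equals $1-\|v\|^2/18$ for $\|v\|\le3$ and $0$ for $\|v\|\ge4$. Let $\sigma_j=10(K-j+1)$, and fix smooth cutoffs in $s$ with values in $[0,1]$:
\begin{itemize}
\item $\zeta_j$ rises from $0$ to $1$ on $[-\sigma_j+2,-\sigma_j+3]$ and falls to $0$ on $[\sigma_j-3,\sigma_j-2]$;
\item $\chi_j$ rises from $0$ to $1$ on $[-\sigma_j+5,-\sigma_j+6]$;
\item $\upsilon_j$ equals $1$ on $[-\sigma_j+2,-\sigma_j+3]$ and vanishes outside $[-\sigma_j+1,-\sigma_j+4]$.
\end{itemize}
Let $\vartheta>0$ be a constant with $\vartheta|\upsilon_j'|\le1/2$, and let $M$ be a large constant multiple of $B$.

For a node $\nu$ of depth $j<K$ with parent $\mu$, put $H_\nu=i_\nu-i_\mu$. For the root, put $H_\nu=0$. The room of $\nu$ is
\[
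R_\nu(s,w)=\zeta_j(s)\,\beta\Big(\frac{w-c_\nu}{r_j}\Big)\big[H_\nu+M-\chi_j(s)\phi_\nu(w)\big]
+\vartheta\,\upsilon_j(s)\,\omega\Big(\frac{w-c_{i_\nu}}{r_j}\Big).
\]
We call the last term its \emph{dome}. The function $\phi_\nu$ tilts the floor, except around the smaller rooms:
\[
\phi_\nu(w)=\frac M2+\frac M{4r_j}\Big[e_{j+1}^T(\xi-\xi_\nu)-\sum_{\nu'}\beta\Big(\frac{w-c_{\nu'}}{10\,r_{j+1}}\Big)e_{j+1}^T(\xi-\xi_{\nu'})\Big].
\]
The sum is over the children of $\nu$ that are not leaves. On the support of the first term of $R_\nu$, we have $0\le\phi_\nu\le M$. Moreover $\phi_\nu$ is constant within distance $10r_{j+1}$ of each $c_{\nu'}$. Define
\[
G_0(y)=-s\,\beta\Big(\frac y{2\sigma_0}\Big)+\sum_\nu R_\nu(y)=Z(y)+\Theta(y),
\]
where $Z$ collects the terms that contain an $H_\nu$. A point lies in at most one room of each depth. Hence, for some constant $C_*$,
\begin{equation}\label{eq:gentle}
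|\Theta|\le C_*B,\qquad\|\nabla\Theta\|\le C\varrho^{-2},\qquad\|\nabla^2\Theta\|\le C\varrho^{-3}.
\end{equation}
The \emph{entrance} of $\nu$ is the set where $s\in[-\sigma_j+2,-\sigma_j+3]$ and $\|w-c_\nu\|\le2r_j$. Outside it, the first term of $R_\nu$ is nonincreasing in $s$. The domes have disjoint supports. Therefore
\begin{equation}\label{eq:slope}
\partial_sG_0\le-1/2\quad\text{on }\{\|y\|\le2\sigma_0\},\text{ outside the entrances.}
\end{equation}

\paragraph{The curve.}
Fix smooth functions $a_1,a_2,s_1,\dots,s_K$ on $[0,1]$ as follows.
\begin{itemize}
\item The function $a_1$ rises from $0$ to $1$ on $[0.2,0.8]$, and $a_2$ does so on $[0.4,0.6]$. Their derivatives are positive inside these intervals and zero outside.
\item The function $s_j$ equals $t$ near $0$ and $t-1$ near $1$. It satisfies $s_j(0.2)=\sigma_j$, $s_j(0.8)=-\sigma_j$ and $|s_j|\le\sigma_j+1$, and $s_j'>0$ outside $(0.45,0.55)$.
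\end{itemize}
Suppose that the last common ancestor of leaves $i$ and $i+1$ has depth $j-1$. For $t\in[0,1]$, set
\[
\gamma(i+t)=\big(s_j(t),\ \xi_i+a_2(t)(\xi_{i+1}-\xi_i),\ z_i+a_1(t)(z_{i+1}-z_i)\big).
\]
We call this an arc of \emph{type} $j$. The arcs form a smooth curve on $[1,L]$, with bounded derivatives of every order.

For $t\le0.2$ and $t\ge0.8$, an arc is a straight segment parallel to the $s$-axis. For $t\in[0.2,0.4]\cup[0.6,0.8]$, it has $|s|\ge\sigma_j$, so it is beyond the rooms of depth $j$ or more. For $t\in[0.4,0.6]$, it avoids the balls of radius $21r_j$ around all centers of depth $j$, by the first condition of $\mathcal E$. The same condition keeps the whole arc away from those balls that contain neither of its ends. This has two consequences.

First, the curve meets a room of depth $j$ only where $\|w-c_\nu\|\le r_j/2$. It crosses the two intervals on which $\zeta_j$ varies only along straight segments. In particular, it comes near the entrance of $\nu$ only along the line $w=c_{i_\nu}$, and it does so exactly when $i_\nu>1$.

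Second,
\begin{equation}\label{eq:descent}
(G_0\circ\gamma)'\le-c\quad\text{outside the entrances.}
\end{equation}
Indeed, on an arc of type $j$ with $t\notin(0.4,0.6)$, either $w$ is constant, or only $z$ moves and $|s|\ge\sigma_j$. In the latter case, the only term that could depend on $z$ is the flattening term of the depth-$j$ ancestor of the nearer end. It vanishes, because $e_j^T\xi$ equals the corresponding coordinate of that ancestor. So Eq.~(\ref{eq:slope}) applies. For $t\in[0.4,0.6]$, the derivative is $-s_j'(t)-Ma_2'(t)/(16B)$. This is at most $-c$ once $M/B$ is large.

The curve also stays away from itself:
\[
\|\gamma(t)-\gamma(t')\|\ge c\varrho\min(1,|t-t'|).
\]
To see this, write $z(t)$ as a convex combination of two consecutive leaves. The map from $t$ to $s(t)$ and the vector of coefficients is injective, has nonzero derivative, and is built from finitely many fixed shapes. It thus satisfies the bound without the factor $\varrho$. The difference $z(t)-z(t')$ involves at most four leaves, with coefficients of sum zero. By the second condition of $\mathcal E$, its norm is at least $\varrho$ times the largest of them in absolute value.

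It follows that the curvature is at most $C\varrho^{-2}$ and that the curve has a tubular neighborhood of radius $c\varrho^2$. In it, let $\gamma(t(y))$ be the nearest point of the curve, and let $d(y)$ be the distance to that point.

\paragraph{The ridge.}
Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[2,L-1]$ and supported in $(1,L)$. Put
\[
A(t)=t+C_*B-G_0(\gamma(t)),\qquad
G(y)=G_0(y)+\chi(t)\big[A(t)\beta(d/r)+\omega(d/r)\big],
\]
where $t=t(y)$ and $d=d(y)$. The added term is zero outside the tube $\{d\le4r\}$.

Along a chain of ancestors, the heights $H_\nu$ telescope. On the arc from $i$ to $i+1$, with last common ancestor $\mu$, this gives $i_\mu-1\le Z\le i$. On an arc of type $j$, we conclude that
\begin{equation}\label{eq:height}
0\le A\le B^{K-j+1}+2C_*B.
\end{equation}

\begin{lemma}\label{lem:land}{\bf [No other high stationary points].}
On $\mathcal E$, we have $G(\gamma(4))=C_*B+5$. For a small constant $c$, every $y$ with $G(y)\ge C_*B+4$ and $\|\nabla G(y)\|\le cr$ lies within distance $4r$ of $\gamma([L-1,L])$.
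\end{lemma}
\begin{proof}
The first claim follows from the definition of $G$. Since the curve crosses the ends of rooms along straight segments, $Z(y)=Z(\gamma(t))$ and $\nabla Z(y)=\nabla Z(\gamma(t))$ in the tube.

The value condition excludes three regions. Outside the rooms and the tube, $G\le C_*B$. The same holds in the entrances of nodes with $i_\nu=1$, where $Z=0$. In the tube over $[1,2]$, Eq.~(\ref{eq:gentle}) gives $G\le C_*B+3+o(1)$.

Consider any other $y$ that is not in the tube over $[L-1,L]$. If $y$ is in the tube, then $\chi=1$. Let $e$ be the unit tangent at $\gamma(t)$. We have $\partial_ed=0$ and $\partial_et=(1+O(r\varrho^{-2}))/\|\gamma'(t)\|\ge c$. There are five cases.
\begin{enumerate}
\item If $d\le r$, then $G=\Theta(y)-\Theta(\gamma(t))+t+C_*B+\omega(d/r)$. By Eq.~(\ref{eq:gentle}), $\partial_eG\ge c-Cr\varrho^{-4}\ge c/2$.
\item If $r<d\le2r$, differentiate in the direction pointing away from the curve. Then $t$ and $Z$ are constant, and $A\ge0$. The derivative is at most $C\varrho^{-2}-1/(9r)\le-1$.
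\item Suppose that $d>2r$ and that $y$ is in the entrance of $\nu$. Differentiate in the direction of $v=w-c_{i_\nu}$. The rooms of the ancestors do not depend on $w$ here, and all rooms except these and $R_\nu$ vanish. The ridge term is nonincreasing in $\|v\|$. So is the first term of $R_\nu$: its gradient in $w$ is a nonpositive multiple of $w-c_\nu$, and is zero unless $\|w-c_\nu\|\ge r_j>\|c_{i_\nu}-c_\nu\|$. Finally, the dome has derivative $-\vartheta\|v\|/(9r_j^2)\le-2\vartheta r/9$.
\item If $2r<d\le4r$ outside the entrances, then $\partial_eG=\partial_eG_0(\gamma(t))+O(r\varrho^{-3})\le-c$, by Eq.~(\ref{eq:descent}).
\item If $y$ is outside the tube and the entrances, Eq.~(\ref{eq:slope}) applies.
\end{enumerate}
In each case the gradient exceeds a constant multiple of $r$.
\end{proof}

We next cut $G$ into the pieces required by Section~\ref{sec:info}.

\begin{lemma}\label{lem:pieces}{\bf [Decomposition into bumps].}
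There are deterministic labels $\pi$, with indices $i_\pi\in\{1,\dots,L\}$, scales $r_\pi\in[r,1]$ and heights $H_\pi$, and there are $r_\pi$-bumps $G_\pi$ of height $H_\pi$, supported in a fixed ball, such that $G=\sum_\pi G_\pi$ on $\mathcal E$. Moreover:
\begin{enumerate}
\item $G_\pi$ is a function of $U_{i_\pi}$.
\item $\sum_\pi H_\pi\le CBL/r$. For each $b$, the labels of index $bB+2$ have total height at most $CB/r$.
\item Suppose that $i_\pi\ge i+2$, and fix a constant $C'$. Given $U_i$, the support of $G_\pi$ comes within $C'r_\pi$ of any fixed point with probability at most $N^{-300}$. The same holds for the arc $\gamma([L-1,L])$, given $U_{L-2}$, at distance $4r$.
\end{enumerate}
\end{lemma}
\begin{proof}
The background term is a $1$-bump of index $1$. Assign to $\nu$ its room, without the flattening terms of its children, together with its own flattening term in its parent's room. These terms have index $i_\nu$. If $\nu$ has depth $j$, a partition of unity in $s$ cuts them into $O(1/r_j)$ bumps of scale $r_j$ and height $O(B^{K-j+1})$.

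Cut the ridge term into one part per arc, with overlaps only near the integers $i$, where $\gamma(t)=(t-i,c_i)$. Give the index $i+1$ to the arc from $i$ to $i+1$. A partition of unity in arclength cuts each part into $O(1/r)$ bumps of scale $r$. We pad with zero bumps to make their number deterministic. The derivatives of order $q$ of $t(y)$ are $O(\varrho^{-2q})$, and those of $A$ on an arc of type $j$ are $O(B^{K-j+1}\varrho^{-q})$. Together with Eq.~(\ref{eq:height}), this shows that the heights are $O(B^{K-j+1})$.

An arc meets only the rooms of ancestors of its two ends. Hence, on $\mathcal E$, each bump is a function of $U_{i_\pi}$. We set it to zero for values of $U_{i_\pi}$ that are incompatible with $\mathcal E$. This proves the first claim.

There are $B^j$ nodes of depth $j$, and at most $B^j$ arcs of type $j$. The only term of index $bB+2$ is an arc of type $K$. This proves the second claim.

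For the third claim, the $z$-projection of a bump assigned to $\nu$ lies within $Cr_j$ of $z_\nu$. The point $z_\nu$ contains the summand $r_{j-1}u_\nu$, and $u_\nu$ is not part of $U_i$. The probability is thus at most $(Ch)^{n'}$. For an arc, the vectors of both end leaves are outside $U_i$. Cover the segment between their $z$-centers by $O(1/r)$ balls of radius $r$, centered at fixed convex combinations. In each combination, one end has weight at least $1/2$. The probability is thus at most $Cr^{-1}(Cr/r_{K-1})^{n'}$. Both bounds are below $h^{n'/2}$.
\end{proof}

\subsection{From Landscapes to Signals}
Let $m\ge m_0=n+3$, and let $E=\Real^{n+1}\subset\Real^m$. Define the \emph{gain} $g(\x,\D)=\frac12\|\x\|^2-\ell(\x,\D)$. For one atom it is
\begin{equation}\label{eq:gain}
g(\x,\dd)=\frac{(|\dd^T\x|-\lambda)_+^2}{2(\|\dd\|^2+\kappa)},
\end{equation}
and it is zero when $\|\dd\|\le\lambda$. We parametrize the unit sphere of $E$ near its pole by $\dd(y)=(\sqrt{1-\|y\|^2},y)$.

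Fix a small angle $\phi_0$ with $\cos\phi_0>\lambda$, and then a much smaller constant $\rho$. Let $p_E$ be the law of $\x=\lambda v/\tau$, where $v$ and $\tau$ are independent. The direction $v$ is uniform on the cap of angle $\phi_0+\rho$ around the pole. The scalar $\tau$ has density proportional to $\tau^4$ on $[\cos\phi_0,1]$.

A unit atom $\dd$ gains only from directions $v$ within angle $\phi_0$ of $\pm\dd$. Its expected gain under $p_E$ therefore equals its maximum $\Gamma^*>0$ within angle $\rho$ of either pole. It is at most $\Gamma^*-c$ beyond angle $2\rho$ from both poles. The next lemma, proved in Appendix~\ref{app:wave}, lets us draw any landscape on this flat cap.

\begin{lemma}\label{lem:wave}{\bf [Every landscape occurs].}
There is a linear map $F\mapsto\psi_F$, from smooth functions supported in $\{\|y\|\le\rho/4\}$ to bounded functions of mean zero under $p_E$, such that
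\[
\E_{p_E}\big[\psi_F(\x)\,g(\x,\dd(y))\big]=F(y)\qquad\text{for }\|y\|\le2\rho .
\]
If $F$ is an $r'$-bump of height $H$, with $r'\le1$, then $|\psi_F|\le CH(r')^{-3}$. If the supports of two $r'$-bumps are more than $Cr'$ apart, their images are orthogonal in $L^2(p_E)$.
\end{lemma}

To occupy the other atoms, choose $k-1$ \emph{anchors} of norm $\lambda/\cos\phi_0$, on distinct lines of a plane orthogonal to $E$. Let $p_0$ give weight $w_0$ to $p_E$, and equal weights to the anchors. Let $a$ be the weight of an anchor times its largest one-atom gain. We choose the weights so that
\[
w_0\Gamma^*=\iota a\qquad\text{for some }\iota\text{ with }\frac{1+\kappa}{2+\kappa}<\iota<1 .
\]
If $k=1$, we take $w_0=1$. All perturbations are extended by zero on the anchors.

\begin{lemma}\label{lem:reduce}{\bf [Reduction to one unit atom].}
Let $p=(1+\psi)p_0$, where $\psi$ has mean zero, vanishes on the anchors and satisfies $\|\psi\|_\infty=o(1)$. Put $\Gamma(\dd)=\E_{p_E}[(1+\psi)g(\x,\dd)]$. Let $\D_0$ consist of the directions of the anchors and of a unit vector $\dd_0\in E$ with $\Gamma(\dd_0)\ge\Gamma^*$. Then every $\eps$-solution has an atom whose normalized projection $\bar\dd$ on $E$ satisfies $\Gamma(\bar\dd)\ge\Gamma(\dd_0)-C\eps$, and at which the gradient of $\Gamma$ along the sphere has norm at most $C\eps$.
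\end{lemma}
\begin{proof}
Let $\al$ be an optimal code, with residual $\mathbf r$. If $\al[j]\ne0$, optimality gives $\operatorname{sign}(\al[j])\,\dd_j^T\mathbf r\ge\lambda$. Hence $\mathbf r^T\D\al\ge0$ and
\[
\|\D\al\|^2\le\|\x\|^2-\|\mathbf r\|^2\le\lambda^2\tan^2\phi_0 .
\]
For small $\phi_0$, each signed active atom is thus as close as we wish to $\x/\|\x\|$. Consequently $p_E$ and the $k-1$ anchors use atoms from $k$ separated regions. Also, signed active atoms have positive inner products, so $\|\D\al\|^2\ge\sum_j\al[j]^2\|\dd_j\|^2$. This gives $g(\x,\D)\le\sum_jg(\x,\dd_j)$.

Suppose that $k\ge2$. By Eq.~(\ref{eq:gain}), projecting an atom on $E$ and normalizing it does not decrease $\Gamma$. So each atom in the region of $p_E$ contributes at most $(\iota+o(1))a$ to the total gain. With $j$ atoms, $\|\D\al\|\le\|\al\|_1\le\sqrt j\|\al\|$, so an anchor $\x$ gains at most $(\|\x\|-\lambda)^2/(2+2\kappa/j)$. An atom alone at an anchor thus contributes at most $a$. Atoms that share an anchor contribute less than $\iota a$ each.

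The gain of $\D_0$ is $(k-1)a+w_0\Gamma(\dd_0)\ge(k-1+\iota)a$. A dictionary with $f(\D)\le f(\D_0)+\eps$ must therefore have exactly one atom at each anchor. Its remaining atom $\dd$ satisfies $\Gamma(\dd)\ge\Gamma(\dd_0)-\eps/w_0$. Near such a dictionary, $f$ is a sum of one-atom terms. It is therefore differentiable, with gradient $-w_0\nabla\Gamma(\dd)$ in the column $\dd$. These conclusions are immediate if $k=1$.

Let $\mathbf g=w_0\nabla\Gamma(\dd)$. Differentiating Eq.~(\ref{eq:gain}) gives $\dd^T\mathbf g\ge2\lambda w_0\Gamma(\dd)\ge c$. It also shows that the component of $\mathbf g$ orthogonal to $E$ is $-c'\dd_\perp$, where $c'\ge c$ and $\dd_\perp$ is the corresponding component of $\dd$.

Since $\|\mathbf g\|\ge c>\eps$, stationarity forces $\dd+\mathbf g$ to lie outside the unit ball. Hence $\|\dd\|\ge1-\eps$ and $\mathbf g=\mu\dd+O(\eps)$ with $\mu\ge0$. Comparing components gives $\dd_\perp=O(\eps)$, so $\bar\dd=\dd+O(\eps)$. We conclude because $\nabla\Gamma$ is Lipschitz.
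\end{proof}

\subsection{Proof of the Lower Bounds}
\begin{proof}[Proof of the first part of Theorem~\ref{th:one} and of Theorem~\ref{th:epochs}]
Choose a constant $C_1$ so that the functions
\[
F_\pi(y)=\eps r^{-2}\,G_\pi(C_1y)
\]
are supported in $\{\|y\|\le\rho/4\}$. Let $\psi_\pi=\psi_{F_\pi}$ and $\dd_0=\dd(\gamma(4)/C_1)$, and let $\D_0$ be as in Lemma~\ref{lem:reduce}. For $1\le b\le R$, put
\[
R=B^{K-1}-1,\qquad\mathcal P_b=\{\pi:i_\pi\le bB+2\},\qquad\theta_b=U_{bB+1},
\]
and let $\Psi_b^-$ be the sum over the labels of index at most $bB+1$. Set
\[
\eta_*=\eps r^{-7}=\eps^{1-35/K},\qquad\eta=L\eta_* .
\]
Our choices of $B$ will make $\eta=o(1)$. Lemmas~\ref{lem:pieces} and~\ref{lem:wave} then give {\bf (A)}--{\bf (C)}.

\emph{A solution locates the last arc.} Suppose that $\mathcal E$ holds and that the output is an $\eps$-solution. Take $\bar\dd$ from Lemma~\ref{lem:reduce}. Since $\Gamma(\bar\dd)>\Gamma^*$ and $\eta=o(1)$, we have $\pm\bar\dd=\dd(y)$ with $\|y\|\le2\rho$. By Lemma~\ref{lem:wave}, $y$ must lie in the support of $\sum_\pi F_\pi$. Near that support,
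\[
\Gamma(\dd(y))=\Gamma^*+\eps r^{-2}G(C_1y).
\]
Thus $G(C_1y)\ge G(\gamma(4))-Cr^2$ and $\|\nabla G(C_1y)\|\le Cr^2$. Lemma~\ref{lem:land} places $C_1y$ within $4r$ of the last arc.

Let $\mathcal A$ be the event that some atom of the output locates the last arc in this way. In a reference experiment, the signals and $\D_0$ depend on $\theta$ only through $U_{L-2}$, because $RB+2\le L-2$. Lemma~\ref{lem:pieces} gives $\Q(\mathcal A)\le2kN^{-300}$. It is enough to show that $\PP(\mathcal A)=o(1)$ whenever one of the claimed bounds fails. Indeed, the success probability, averaged over $\theta$ and the seed, is then $o(1)$.

\emph{Few samples.} Suppose that $T\le T_0$, and take $B=4$. Compare $\PP$ with the experiment in which every signal has law $p_0$. The likelihood ratio has second moment at most $(1+\eta^2)^{T_0}\le C$. The Cauchy--Schwarz inequality gives $\PP(\mathcal A)=o(1)$, whatever $P$ and $S$ are. So an accurate algorithm has $T>T_0\ge\eps^{-2+\delta}$.

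\emph{Choice of the tree.} Now let $T>T_0$ and $W=PT$. If either remaining bound fails, then $W\le\eps^{-3+\delta}$. Take the smallest $B\ge4$ with $B^{K-1}\ge2W/T_0+2$. Then $B^{K-1}\le CW\eta_*^2$. Since $\delta\ge120/K$, this gives $B\le1/\varrho$ and
\[
\eta\le CBW\eta_*^3\le CW\eps^{3-106/K}\le C\eps^{14/K}.
\]
If $S<\log N$, we give the algorithm $\log N$ bits. This adds only a logarithmic factor to the next two estimates.

\emph{One epoch.} If $P=1$ and $T\le\eps^{-3+\delta}/\sqrt S$, then
\[
\eta\sqrt S\le C\eps^{\delta-106/K}=o(1).
\]
Proposition~\ref{prop:one} applies, and Eq.~(\ref{eq:compare}) gives $\PP(\mathcal A)=o(1)$.

\emph{Several epochs.} Suppose that $W\le\eps^{-9/4+\delta}S^{-1/8}$. In Proposition~\ref{prop:epochs}, we have $J\le CT\eta^2\log^2N$. Therefore
\[
J\eta\sqrt{PS}\le CW\eta^3\sqrt S\log^2N\le C\eps^{4\delta-318/K}\log^2N=o(1).
\]
That proposition applies, and again $\PP(\mathcal A)=o(1)$.
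\end{proof}

\section{Conclusion}
We have shown that no small summary of the data preserves the worst-case accuracy of batch dictionary learning, even when only a stationary point is sought. For a smooth coding loss and one pass, compressing the $\eps^{-2}$ signals of a batch method by a given factor multiplies the number of samples by about the square root of that factor. A polynomial loss in the number of reads remains with any number of epochs.

The hard distributions depend on $\eps$, and their fixed dimension is very large. The results therefore do not contradict the good behavior of online methods on image patches. They show that a better guarantee in general dimension must use further properties of the data. We do not know the optimal exponent for many epochs, nor whether reshuffling between epochs helps. The upper bound for $\kappa=0$ with several atoms, where the loss is not smooth, also remains open.

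\appendix
\section{Proof of the Memory Inequality}\label{app:select}
\begin{proof}[Proof of Lemma~\ref{lem:select}]
Write $w_t(\theta)=Y_t\psi_\theta(\x_t)$. Let $g$ be any function of $\theta$ that is determined by $\x_1,\dots,\x_{t-1}$ and satisfies $|g|\le N^{25}$. Eq.~(\ref{eq:spread}) and Markov's inequality give
\begin{equation}\label{eq:rare}
\PP\big(|\E_\theta[gw_t]|>1/N\ \big|\ \x_1,\dots,\x_{t-1}\big)\le N^{-40}.
\end{equation}
Call a probability density with respect to the law of $\theta$ \emph{flat} if it is at most $N^{12}$.

\emph{Cancellation on every subset.} Fix a nonempty set $I\subset\{1,\dots,T\}$, and let $\mu=\min(1/2,\sqrt{\log N/|I|})$. Start with $g=1$ and go through $I$ in increasing order. \emph{Accept} $t$ if $|\E_\theta[g\mathbf 1_{g\le N^{25}}w_t]|\le1/N$. In that case, replace $g$ by $g(1+\mu w_t\mathbf 1_{g\le N^{25}})$.

At the end, $\E_\theta g\le2$. Once $g(\theta)$ exceeds $N^{25}$ it no longer changes. Thus, outside a set of $\theta$ of measure at most $2N^{-25}$, it never exceeds $N^{25}$. For those $\theta$, the inequality $\log(1+x)\ge x-x^2$ gives
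\[
\sum_{t\text{ accepted}}w_t\le26\sqrt{|I|\log N}.
\]
When $\mu=1/2$, this bound holds simply because $|I|\le4\log N$.

By Eq.~(\ref{eq:rare}), at least half of $I$ is rejected with probability at most $(2N^{-20})^{|I|}$. A union bound shows that, with probability at least $1-N^{-18}$, this happens for no $I$. On that event we apply the bound to $I$, then to its rejected part, and so on. The sizes at least halve each time. For every $I$ and every flat density $q$, we obtain
\begin{equation}\label{eq:subset}
\E_\theta\Big[q\sum_{t\in I}w_t\Big]\le90\sqrt{|I|\log N}+1 .
\end{equation}

\emph{Each state selects few terms.} For each value $v$ of $V$, fix a flat density $q_v$. Let $I_v=\{t:|\E_\theta[q_vw_t]|>1/N\}$ and $j=\lceil S/\log N\rceil$. Eq.~(\ref{eq:rare}) gives $\PP(|I_v|\ge j)\le N^{-39j}$. There are at most $2^S\le N^j$ values $v$. Combining this with Eq.~(\ref{eq:subset}), we find an event $\mathcal B$ of probability at most $2N^{-18}$, depending only on the signals, outside which
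\[
\E_\theta\Big[q_v\sum_{t\le T}w_t\Big]\le90\sqrt{2S}+2\qquad\text{for all }v.
\]

\emph{Conclusion.} Call $v$ \emph{bad} if the set $\{\theta:X(v,\theta)>140\sqrt S\}$ has measure at least $N^{-12}$. For bad $v$, let $q_v$ be the normalized indicator of this set. Otherwise let $q_v=1$. Since $\theta$ is independent of the signals, a bad $v$ satisfies
\[
140\sqrt S\le\E\Big[\E_\theta\big[q_v\textstyle\sum_tw_t\big]\ \Big|\ V=v\Big]\le90\sqrt{2S}+2+N\,\PP(\mathcal B\mid V=v).
\]
Hence $\PP(\mathcal B\mid V=v)\ge1/N$, and the bad values have total probability at most $2N^{-17}$. It follows that $\PP(X>140\sqrt S)\le N^{-12}+2N^{-17}$. The same argument applies to $-X$.
\end{proof}

\section{Realizing a Landscape with Plane Waves}\label{app:wave}
The gain of one signal is a ridge function of the atom. Radon inversion is a familiar way to superpose such functions (see, e.g., Ongie et al., 2020). Here the atom lies on a sphere and only certain hyperplanes are available. We therefore use the plane-wave representation of Lax and Phillips (1967). We rely on two classical facts.
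\begin{itemize}
\item \emph{Radon inversion} (Helgason, 1999, Chapter~I). Let $n\ge3$ be odd, and let $\mathcal RF(u,q)$ be the integral of $F$ over the hyperplane $\{u^Ty=q\}$. For smooth $F$ of compact support,
\[
F(y)=c_n\int_{S^{n-1}}\partial_q^{n-1}\mathcal RF(u,u^Ty)\,du .
\]
\item \emph{The Cauchy problem} (H\"ormander, 1985, Chapter~23). Let $\Sigma$ be smooth, with $\|\nabla\Sigma\|\le1/2$ and bounded higher derivatives. The equation $\partial_t^2U=\Delta U$, with smooth compactly supported values of $U$ and $\partial_tU$ on $\{t=\Sigma(y)\}$, has a unique smooth solution. Its support spreads at speed at most one.On bounded sets, each derivative of $U$ is bounded in terms of finitely many derivatives of the data and of $\nabla\Sigma$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Write $v=(\cos\phi,u\sin\phi)$ with $u\in S^{n-1}$. We set $\psi_F=0$ unless $\phi\in[\phi_0/3,2\phi_0/3]$. For such $\phi$ and $\|y\|\le2\rho$,
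\[
0<\dd(y)^Tv=(\Sigma(y)+u^Ty)\sin\phi,\qquad\Sigma(y)=\sqrt{1-\|y\|^2}\,\cot\phi .
\]
If $\rho$ is small, $\Sigma$ extends from this ball to $\Real^n$ with $\|\nabla\Sigma\|\le1/2$ and with derivatives bounded uniformly in $\phi$. Let $U$ solve the wave equation with $U=F$ and $\partial_tU=0$ on $\{t=\Sigma(y)\}$.

\emph{Plane waves.} The function $\mathcal RU(t,u,q)$ solves the one-dimensional wave equation in $(t,q)$. Hence
\[
\Phi(u,t+q):=c_n\partial_q^{n-2}(\partial_q+\partial_t)\mathcal RU(t,u,q)
\]
depends on $(t,q)$ only through $t+q$. At $q=u^Ty$, the term containing $\partial_t$ is odd in $u$. Radon inversion therefore gives
\begin{equation}\label{eq:plane}
U(t,y)=\int\Phi(u,t+u^Ty)\,du .
\end{equation}
Evaluating the definition at $t=\Sigma(0)$ shows that $\Phi(u,\cdot)$ is supported within distance $\rho$ of $\cot\phi$.

\emph{The perturbation.} For $\x=\lambda v/\tau$, set
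\[
\psi_F(\x)=C(\phi)\,\tau^{-2}\,\Phi'''(u,\tau/\sin\phi),
\]
where primes refer to the second argument. For small $\rho$, the support in $\tau$ lies inside $(\cos\phi_0,1)$. The density of $\tau$ is proportional to $\tau^4$, and $\int\tau^2\Phi'''\,d\tau=0$. So $\psi_F$ has mean zero.

By Eq.~(\ref{eq:gain}), the gain of $\dd(y)$ is a constant times $\tau^{-2}(\dd(y)^Tv-\tau)_+^2$. The powers of $\tau$ cancel, and
\[
\int(\dd(y)^Tv-\tau)_+^2\,\Phi'''(u,\tau/\sin\phi)\,d\tau=2\sin^3\!\phi\ \Phi(u,\Sigma(y)+u^Ty).
\]
By Eq.~(\ref{eq:plane}), integrating in $u$ gives $2\sin^3\!\phi\,F(y)$. A bounded choice of $C(\phi)$, independent of $F$, thus gives the required identity.

\emph{Size.} Let $F$ be an $r'$-bump of height $H$, and let $y_F$ be a point of its support. Rescale space and time by $r'$ around $(\Sigma(y_F),y_F)$. The rescaled surface satisfies the same bounds as $\Sigma$, and the rescaled data have derivatives of size $O(H)$. So, at time $\Sigma(y_F)$, the solution is supported within $Cr'$ of $y_F$, and its derivatives of order $j$ are $O(H(r')^{-j})$. Therefore
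\[
|\Phi'''|\le CH(r')^{n-1}(r')^{-(n+2)}=CH(r')^{-3}.
\]

\emph{Orthogonality.} Let $\tilde F$ be a second $r'$-bump. The inner product of $\psi_F$ and $\psi_{\tilde F}$ is a weighted integral over $\phi$ of $\iint\Phi'''\tilde\Phi'''\,dq\,du$. Insert the definition of $\tilde\Phi$, integrate by parts, and use Eq.~(\ref{eq:plane}). For every $t$, this gives
\[
\iint\Phi'''\tilde\Phi'''\,dq\,du=-c_n\int\big(\tilde U\,\partial_t^{n+5}U-\partial_t\tilde U\,\partial_t^{n+4}U\big)(t,y)\,dy .
\]
Take $t=\Sigma(y_{\tilde F})$. Then $\tilde U$ and $\partial_t\tilde U$ are supported within $Cr'$ of $y_{\tilde F}$. The derivatives of $U$ are supported within $Cr'+\|y_F-y_{\tilde F}\|/2$ of $y_F$. The integral vanishes as soon as $\|y_F-y_{\tilde F}\|>4Cr'$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item A.~Alacaoglu and H.~Lyu. Convergence of first-order methods for constrained nonconvex optimization with dependent data. \emph{ICML}, 2023. arXiv:2203.15797.
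\item Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023. arXiv:1912.02365.
\item L.~Bottou and O.~Bousquet. The tradeoffs of large scale learning. \emph{NIPS}, 2008.
\item Y.~Dagan and O.~Shamir. Detecting correlations with little memory and communication. \emph{COLT}, 2018.
\item C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\item S.~Garg, P.~K. Kothari, P.~Liu, and R.~Raz. Memory-sample lower bounds for learning parity with noise. \emph{RANDOM}, 2021.
\item S.~Helgason. \emph{The Radon Transform}, second edition. Birkh\"auser, 1999.
\item L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\item P.~Hub\'a\v cek and E.~Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SODA}, 2017.
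\item E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\item P.~D. Lax and R.~S. Phillips. \emph{Scattering Theory}. Academic Press, 1967.
\item H.~Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.
\item J.~Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. \emph{NIPS}, 2013.
\item J.~Mairal, F.~Bach, J.~Ponce, and G.~Sapiro. Online learning for matrix factorization and sparse coding. \emph{JMLR}, 11:19--60, 2010. arXiv:0908.0050.
\item G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{ICLR}, 2020.
\item R.~Raz. A time-space lower bound for a large class of learning problems. \emph{FOCS}, 2017.
\item O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NIPS}, 2014. arXiv:1311.3494.
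\item V.~Sharan, A.~Sidford, and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\item S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3:60--80, 1993.
\item \emph{An optimal memory lower bound for learning parity with noise}. Preprint, arXiv:2612.49123.
\item \emph{Memory-sample tradeoffs in high-dimensional statistics}. Preprint, arXiv:2612.42591.
\end{list}
\end{document}
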